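\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{remarks}[Theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[An integral test under negative dependence]
{An exact integral test for sums of negatively dependent subgaussian random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Negative dependence; subgaussian random variables; upper functions; Kolmogorov--Erd\H{o}s test; stationary sequences}

\begin{abstract}
We determine the nondecreasing functions $\phi\ge1$ such that the partial sums of every negatively dependent sequence with subgaussian standards at most one eventually stay below $\sqrt n\,\phi(n)$, almost surely. They are those for which $\int^\infty\phi^2(t)e^{-\phi^2(t)/2}\,dt/t$ converges. The integrand has one more factor $\phi$ than in the Kolmogorov--Erd\H{o}s test. When the integral diverges, we construct a stationary, ergodic, triplewise independent and negatively dependent sequence of signs whose sums cross the boundary infinitely often. For series whose increments over $n$ steps are only assumed to have subgaussian standard at most $\sqrt n$, the exact test has $\phi^4$ in place of $\phi^2$.
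\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal X=\{X_k,\ k\ge1\}$ be random variables with $\E e^{tX_k}\le e^{t^2/2}$ for all real $t$, and let $S_n=X_1+\dots+X_n$. We ask how fast $S_n$ can grow. Strong laws for such sums go back to Chow \cite{chow} for independent variables and to Azuma \cite{az} for conditionally subgaussian ones. Amini, Zarei and Bozorgnia \cite{amini} treated negatively dependent (ND) variables, that is, variables whose orthant probabilities are at most those of independent copies. Boukhari and Malti \cite{bm} brought these cases into the common framework of $d$-subgaussian series. Their last result (\cite{bm}, Corollary 4.13) states that
\begin{equation}\label{bm}
S_n=o\Bigl(\sqrt{n\ln^{1+\beta}n}\Bigr)\quad\text{almost surely, for every }\beta>0,
\end{equation}
for ND sequences and for conditionally subgaussian sequences with bounded constants.

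For independent signs the final answer is the Kolmogorov--Erd\H{o}s test \cite{erdos}. For a nondecreasing function $\phi\ge1$, put
$$
\mathcal I_p(\phi)=\int_1^\infty\phi^p(t)\,e^{-\phi^2(t)/2}\,\frac{dt}t.
$$
Then $P\{S_n>\sqrt n\,\phi(n)\text{ infinitely often}\}$ is $0$ if $\mathcal I_1(\phi)<\infty$, and $1$ otherwise. The convergence half extends to conditionally subgaussian sequences by the mixture method of Robbins and Siegmund \cite{rs}. The test is known to change for independent summands of critical size (Feller \cite{feller}) and for trigonometric series with critical gaps (Berkes \cite{berkes}). Lai and Stout \cite{ls} obtained upper laws of the iterated logarithm for general dependent sums. Under negative association, which is stronger than ND, a comparison with independent sums is due to Shao \cite{shao}, and the law of the iterated logarithm to Shao and Su \cite{ss}. We know of no earlier integral test for ND sequences.

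We show exactly how far \eqref{bm} can be improved. With unit subgaussian parameters, the boundary $\sqrt n\,\phi(n)$ is eventually respected by all sequences of a class if and only if $\mathcal I_p(\phi)<\infty$, where $p=1$ for conditionally subgaussian sequences, $p=2$ for ND sequences, and $p=4$ for $d$-subgaussian series with $d(n,m)=\sqrt{|m-n|}$. For the boundary
$$
\sqrt{n(2\ln\ln n+\beta\ln\ln\ln n)},
$$
the critical values of $\beta$ are therefore $3$, $4$ and $6$. The first case is classical. Our main result is the necessity of the second test (Theorem \ref{main}), which holds already among stationary ergodic sequences of triplewise independent signs. Thus negative dependence can push a random walk infinitely often across a boundary which the simple random walk crosses only finitely often.

Section 2 contains the sufficiency of the three tests. In section 3 we build finite ND vectors of signs which make large excursions as often as section 2 allows. In section 4 we assemble them into a stationary sequence, using the substitution scheme by which Pruss \cite{pruss} and Bradley and Pruss \cite{bp} obtained $N$-tuplewise independent counterexamples to the central limit theorem. We end with the example for $p=4$.

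\section{Upper functions of series under subgaussian conditions}

The subgaussian standard $\tau(X)$ is the least $c\ge0$ such that $\E e^{tX}\le e^{c^2t^2/2}$ for all real $t$. A sequence is ND if, for every finite set $A$ of indices and all reals $x_k$,
$$
P\{X_k>x_k,\ k\in A\}\le\prod_{k\in A}P\{X_k>x_k\},
$$
and the same inequality holds for the events $\{X_k\le x_k\}$. Throughout, $C$ denotes absolute constants, $S_0=0$, and $\phi:(0,\infty)\to[1,\infty)$ is nondecreasing.

\begin{Definition}
Let $u_k>0$, $U_0=0$ and $U_n=u_1+\dots+u_n\to\infty$. We consider three classes of sequences $\mathcal X$, and attach an exponent $p$ to each.
\begin{itemize}
\item $(\mathcal{CS})$, $p=1$: $\mathcal X$ is adapted to a filtration $(\mathcal B_k)$ and $\E(e^{tX_k}\mid\mathcal B_{k-1})\le e^{u_kt^2/2}$ for all $k$ and all real $t$.
\item $(\mathcal{ND})$, $p=2$: $\mathcal X$ is ND and $\tau^2(X_k)\le u_k$ for all $k$.
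\item $(\mathcal{DS})$, $p=4$: $\tau^2(S_m-S_n)\le U_m-U_n$ for all $0\le n<m$.
\end{itemize}
\end{Definition}

The last class consists of the $d_{\tilde u,1/2}$-subgaussian increments sequences of \cite{bm}, and it contains the other two. For $(\mathcal{ND})$, writing $e^{tX}=\int_0^\infty\mathbf 1\{e^{tX}>y\}\,dy$ gives the more precise inequality
\begin{equation}\label{mgf}
\E\exp\Bigl\{\sum_{k=1}^nt_kX_k\Bigr\}\le\exp\Bigl\{\frac12\sum_{k=1}^nt_k^2u_k\Bigr\},\qquad t_1,\dots,t_n\ge0.
\end{equation}
We need a one-sided form of the usual chaining bound.

\begin{Lemma}\label{chain}
Let $\mu$ be a measure of mass at most one and let $0=r_0<\dots<r_N<1$. Suppose that $Z_0=0$ and $\int e^{\theta(Z_j-Z_i)}d\mu\le e^{\theta^2(r_j-r_i)/2}$ for all $i<j$ and $\theta\ge0$. Then $Z^*=\max_nZ_n$ satisfies $\int e^{\theta Z^*}d\mu\le Ce^{C\theta^2}$ for all $\theta\ge0$.
\end{Lemma}

\begin{proof}
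Let $\pi_m(n)$ be the least $i$ with $\lfloor2^mr_i\rfloor=\lfloor2^mr_n\rfloor$. Then $\pi_0(n)=0$, $\pi_{m-1}(n)\le\pi_m(n)$, and $\pi_m(n)=n$ for large $m$. Hence $Z^*\le\sum_{m\ge1}\Delta_m$, where $\Delta_m=\max_n(Z_{\pi_m(n)}-Z_{\pi_{m-1}(n)})$. This maximum involves at most $2^m$ forward increments, each over a time at most $2^{1-m}$. H\"older's inequality with the exponents $q_m=2m^3$, whose reciprocals have sum less than one, gives
$$
\int e^{\theta Z^*}d\mu\le\prod_{m\ge1}\bigl(2^m\exp\{q_m^2\theta^22^{-m}\}\bigr)^{1/q_m}\le Ce^{C\theta^2}.
$$
\end{proof}

\begin{Theorem}\label{upper}
Let $\mathcal X$ belong to one of the three classes, with exponent $p$. For $t>0$ and $x\ge1$,
\begin{equation}\label{scale}
P\bigl\{\exists n:\ t\le U_n<et,\ S_n>x\sqrt{U_n}\bigr\}\le Cx^pe^{-x^2/2}.
\end{equation}
If $\mathcal I_p(\phi)<\infty$, then almost surely $|S_n|\le\sqrt{U_n}\,\phi(U_n)$ for all large $n$.
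\end{Theorem}

\begin{proof}
For $(\mathcal{CS})$ we follow \cite{rs}. The process
$$
\frac{\sqrt t}x\int_0^{x/\sqrt t}\exp\{\lambda S_n-\lambda^2U_n/2\}\,d\lambda
$$
is a positive supermartingale starting at $1$. At an index $n$ as in \eqref{scale}, the values of $\lambda$ with $x-1\le\lambda\sqrt{U_n}\le x$ contribute at least $x^{-1}e^{x^2/2-1}$. The maximal inequality for supermartingales yields \eqref{scale}.

For the other two classes, cover $[t,et)$ by at most $Cx^p$ windows $[s,s(1+x^{-p}))$. Let $a,\dots,b$ be the indices $n$ for which $U_n$ lies in a given window, and set
$$
\zeta=\frac{S_a}{\sqrt{U_a}},\qquad Z_n=x^{p/2}\,\frac{S_{a+n}-S_a}{\sqrt{U_a}},\qquad r_n=x^p\,\frac{U_{a+n}-U_a}{U_a}<1
$$
for $0\le n\le b-a$. It suffices to prove $P\{\zeta+x^{-p/2}Z^*>x\}\le Ce^{-x^2/2}$.

For $(\mathcal{ND})$, inequality \eqref{mgf} shows that Lemma \ref{chain} applies to $d\mu=e^{x\zeta-x^2/2}dP$. Therefore
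$$
P\{x\zeta+Z^*>x^2\}\le e^{-x^2/2}\int e^{Z^*}d\mu\le Ce^{-x^2/2}.
$$
For $(\mathcal{DS})$, Lemma \ref{chain} with $\mu=P$ and $\theta=x$ gives $P\{Z^*>Kx\}\le Ce^{-x^2/2}$ for an absolute constant $K$. Moreover $P\{\zeta>x-K/x\}\le e^Ke^{-x^2/2}$. This proves \eqref{scale}.

Finally, $x^pe^{-x^2/2}$ decreases for $x\ge2$. So if $\mathcal I_p(\phi)<\infty$, the bounds \eqref{scale} with $t=e^j$ and $x=\phi(e^j)$ are summable in $j\ge0$. Apply the Borel--Cantelli lemma to $\mathcal X$ and to $-\mathcal X$.
\end{proof}

\section{Negatively dependent signs with a prescribed sum}

For a finite measure $\mu$ on $\{-1,1\}^n$ and $A\subset\{1,\dots,n\}$, put
$$
F^\pm_\mu(A)=\int\prod_{i\in A}(1\pm v_i)\,d\mu(v)=2^{|A|}\mu\{v_i=\pm1\text{ for all }i\in A\},
$$
and $\bar F_\mu=(F^+_\mu+F^-_\mu)/2$. We use the same notation for a random vector and for its law.

\begin{Definition}
Let $n$ be a power of $4$. A random vector $V\in\{-1,1\}^n$ is a pattern of length $n$ if $\sum_iV_i=\sqrt n$ almost surely and, for every $A$,
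$$
F^-_V(A)\le F^+_V(A)\qquad\text{and}\qquad\bar F_V(A)\le1.
$$
\end{Definition}

If $\xi$ is a fair sign independent of $V$, the last inequality says that $\xi V$ is an ND vector of fair signs. It gives $\E V_iV_j\le0$ for $i\ne j$. These numbers add up to $\E(\sum_iV_i)^2-n=0$, so every pattern satisfies
\begin{equation}\label{orth}
\E V_iV_j=0\qquad(i\ne j).
\end{equation}

Given $V$ of length $M$ and $W$ of length $L$, let $V*W$ be the concatenation $(V_1W^1,\dots,V_MW^M)$, where the $W^b$ are independent copies of $W$, independent of $V$. This is the substitution of \cite{bp,pruss}. The inequality $F^-\le F^+$ makes it compatible with negative dependence.

\begin{Lemma}\label{subst}
If $V$ and $W$ are patterns, then so is $V*W$. Moreover $\bar F_{V*W}(A)\le\prod_b\bar F_W(A_b)$, where $A_b$ is the trace of $A$ on the $b$-th block.
\end{Lemma}

\begin{proof}
Put $\alpha_b=F^-_W(A_b)$ and $\beta_b=(F^+_W(A_b)-F^-_W(A_b))/2$. Conditioning on $V$,
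$$
F^\pm_{V*W}(A)=\E\prod_{b=1}^M\bigl(\alpha_b+\beta_b(1\pm V_b)\bigr)=\sum_{B\subset\{1,\dots,M\}}\Bigl(\prod_{b\notin B}\alpha_b\prod_{b\in B}\beta_b\Bigr)F^\pm_V(B).
$$
The coefficients are nonnegative and their sum is $\prod_b\bar F_W(A_b)\le1$. Also, the coordinates of $V*W$ add up to $\sqrt{ML}$.
\end{proof}

Consider the uniform law on the vectors of $n$ signs with sum $s$. For $|A|=k$, the value of $F^+(A)$ under this law is
\begin{equation}\label{G}
G_{n,s}(k)=\prod_{i=0}^{k-1}\Bigl(1+\frac{s-i}{n-i}\Bigr)_+,
\end{equation}
which is nondecreasing in $s$. If $|s|\le n/2$, then
\begin{equation}\label{Gbound}
G_{n,s}(k)\le\exp\Bigl\{\frac{(s+1/2)k}n-\frac{k^2}{2n}+\frac{|s|^3}{n^2}\Bigr\}.
\end{equation}
Indeed $(1+y)_+\le e^y$, and the difference $\frac{s-i}{n-i}-\frac{s-i}n=\frac{i(s-i)}{n(n-i)}$ is at most $s^2/n^2$ for $i<s$ and is nonpositive for $i\ge s$.

\begin{Lemma}\label{slice}
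Let $n\ge4$ be a power of $4$ and let $Q_n$ be the uniform law on the vectors of $n$ signs with sum $\sqrt n$. Then $Q_n$ is a pattern, and
\begin{enumerate}
\item $\int v_1v_2v_3v_4\,dQ_n=-\binom{n-2}2^{-1}$, and $\bar F_{Q_n}(A)\le1-2n^{-2}$ if $|A|\ge4$;
\item $F^-_{Q_n}(A)\le(1-n^{-1/2})F^+_{Q_n}(A)$ if $A\ne\emptyset$;
\item $\bar F_{Q_n}(A)\le1/2$ if $|A|\ge5\sqrt n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $s=\sqrt n$ and write $G_{n,\pm s}(k)=a_k\pm b_k$ and $d_k=ka_k-sb_k$. From $(n-k)G_{n,\pm s}(k+1)=(n\pm s-2k)G_{n,\pm s}(k)$ we obtain
$$
(n-k)(a_k-a_{k+1})=d_k,\qquad(n-k)d_{k+1}=k(k-1)a_k+(n-3k-1)d_k.
$$
For $k\le s-1$ we have $n-3k-1\ge(s-1)(s-2)\ge0$. Since $d_0=0$, induction gives $d_k\ge0$ for $k\le s$. For $k>s$ the same follows from $b_k\le a_k$. Thus $a_k$ is nonincreasing. The recursions give $d_1=d_2=0$ and $d_3=2/(n-2)$, so $a_0=\dots=a_3=1$ and $a_4=1-\binom{n-2}2^{-1}$. As $b_k\ge0$, $Q_n$ is a pattern. By \eqref{orth}, $a_4=1+\int v_1v_2v_3v_4\,dQ_n$, which proves (1).

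For (2), compare the products \eqref{G} factor by factor; the first factors are $1\pm n^{-1/2}$. For (3), \eqref{Gbound} gives $a_k\le\exp\{2\lambda-\lambda^2/2+1\}$ with $\lambda=k/\sqrt n\ge5$.
\end{proof}

The next proposition is the core of the construction. We add to a pattern a small mass of vectors whose partial sums climb along a prescribed line over some interval. The added mass increases $\bar F$, and the room left by items (1) and (3) absorbs the increase.

\begin{Proposition}\label{core}
There are absolute constants $R_0$ and $c>0$ with the following property. If $R\ge R_0$ is a power of $4$ and $R\le x\le8R$, there is a pattern $V$ of length $M=R^{48}$ such that, for $J$ uniform on $\{1,\dots,M\}$ and independent of $V$, and for each $\xi\in\{-1,1\}$,
\begin{equation}\label{cross}
P\Bigl\{\exists m\in(J,M]:\ \xi V_J\sum_{i=J+1}^mV_i>x\sqrt{m-J+1}+R\Bigr\}\ge c\,x^2e^{-x^2/2}\ln R.
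\end{equation}
\end{Proposition}

\begin{proof}
All estimates are for $R$ larger than an absolute constant. Put
$$
z=x+3/x,\qquad D=R^8,\qquad\ell=D^5,
$$
so that $R\le z\le9R$, $M=D\ell$ and $\sqrt M=D^3$. Split $\{1,\dots,M\}$ into $D$ consecutive cells of length $\ell$. Let $\mathcal H$ be the family of intervals $I\subset\{1,\dots,D\}$ with $R^3\le|I|\le R^4$. It has at most $D^2$ members, and each satisfies $|I|\ge z^2$. In the Euclidean space $\mathbb R^D$, consider the unit vectors $h_I=|I|^{-1/2}\mathbf 1_I$ and $h_0=D^{-1/2}(1,\dots,1)$. Their scalar product $\gamma_I=\sqrt{|I|/D}$ is at most $R^{-2}$, so $z\gamma_I\le1$.

\emph{Step 1. The excursions.} Let $I\in\mathcal H$, $q=|I|$ and $\eta=\pm1$. Define
$$
m_I=\Bigl\lfloor\frac{z\sqrt\ell}{2D\sqrt q}\Bigr\rfloor,\qquad s_j=D^2+2\eta m_I\bigl(D\mathbf 1_I(j)-q\bigr)\quad(1\le j\le D).
$$
The $s_j$ are even integers with sum $\sqrt M$. With $z_I=2Dm_I\sqrt{q/\ell}\in[z-2/D,z]$,
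\begin{equation}\label{profile}
\ell^{-1/2}(s_1,\dots,s_D)=\eta z_Ih_I+(1-\eta z_I\gamma_I)h_0.
\end{equation}
This vector has norm at most $10R$. Hence $|s_j|\le\ell/2$ and $\sum_j|s_j|^3\le\ell^2$.

Let $P_{I,\eta}$ be the law under which the cells are independent, the $j$-th being uniform among the vectors with sum $s_j$. Let $P_I=(P_{I,1}+P_{I,-1})/2$. Under $P_{I,-\eta}$, the cell sums of $-v$ are $s_j-2D^2$. The monotonicity of \eqref{G} therefore gives $F^-_{P_I}\le F^+_{P_I}$.

Given $A\subset\{1,\dots,M\}$, define $\lambda\in\mathbb R_+^D$ by letting $\lambda_j\sqrt\ell$ be the number of points of $A$ in the $j$-th cell. By \eqref{profile}, the vector with coordinates $(s_j+1/2)/\sqrt\ell$ is coordinatewise at most $y_I=zh_I+3h_0$, and $\|y_I\|^2\le z^2+15$. Applying \eqref{Gbound} in each cell, we get
\begin{equation}\label{one}
F^+_{P_I}(A)\le\exp\Bigl\{\langle y_I,\lambda\rangle-\frac{\|\lambda\|^2}2+1\Bigr\}\le e^9e^{z^2/2}e^{-\|\lambda-y_I\|^2/2}.
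\end{equation}

\emph{Step 2. Summing the excursions.} We claim that, for every $\lambda\in\mathbb R^D$,
\begin{equation}\label{pack}
\sum_{I\in\mathcal H}\frac{z^4}{|I|^2}\,e^{-\|\lambda-y_I\|^2/2}\le5000.
\end{equation}
Let $H\in\mathcal H$ minimize $\|\lambda-y_H\|$. Then $\|\lambda-y_I\|\ge\frac z2\|h_I-h_H\|$ for all $I$. The intervals with $\|h_I-h_H\|^2\ge1/2$ contribute at most $D^2e^{-z^2/16}\le1$. For the others, the inequality
$$
\|h_I-h_H\|^2\ge\frac{|I\setminus H|}{|I|}+\frac{|H\setminus I|}{|H|}
$$
shows that $I$ meets $H$, that $|H|/2<|I|<2|H|$, and that $\|h_I-h_H\|^2\ge|I\triangle H|/(2|H|)$. Here $|I\triangle H|$ is the distance between the left endpoints plus the distance between the right endpoints. So these intervals contribute at most
$$
\frac{4z^4}{|H|^2}\Bigl(\sum_{i\in\mathbb Z}e^{-z^2|i|/(16|H|)}\Bigr)^2\le\frac{4z^4}{|H|^2}\Bigl(1+\frac{32|H|}{z^2}\Bigr)^2\le4\cdot33^2.
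$$
This proves \eqref{pack}. Now set $\delta=e^{-9}/20000$ and
$$
\nu=\delta e^{-z^2/2}\sum_{I\in\mathcal H}\frac{z^4}{|I|^2}P_I,\qquad Q'=Q_{R^4}*Q_{R^{44}}.
$$
The mass $\varepsilon$ of $\nu$ is at most $D^2e^{-z^2/2}\le M^{-5}$. We show that
\begin{equation}\label{absorb}
\tfrac12\bar F_{Q'}(A)+\bar F_\nu(A)\le\tfrac12+M^{-3}\qquad\text{for every }A.
\end{equation}

Suppose first that $\langle\lambda,h_I\rangle\le z/2$ for all $I\in\mathcal H$. Then $\|\lambda-y_I\|\ge z/2$, and \eqref{one} gives $\bar F_\nu(A)\le D^2e^{-z^2/8}\le M^{-3}$. Since $Q'$ is a pattern, \eqref{absorb} follows.

Otherwise, for some $I\in\mathcal H$, the cells indexed by $I$ contain more than $\frac z2\sqrt{|I|\ell}\ge\frac12R^{45/2}$ points of $A$. These cells meet at most two of the blocks of length $R^{44}$ of $Q'$. One such block thus contains at least $\frac14R^{45/2}\ge5R^{22}$ points of $A$. Lemmas \ref{subst} and \ref{slice}(3) give $\bar F_{Q'}(A)\le1/2$, while \eqref{one} and \eqref{pack} give $\bar F_\nu(A)\le1/4$. Again \eqref{absorb} follows.

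\emph{Step 3. Cancelling the correlations.} For a pair $B=\{i,j\}$ of distinct indices, write $v_B=v_iv_j$ and $\kappa_B=\int v_B\,d\nu$. Then $|\kappa_B|\le\varepsilon$. Also $\sum_B\kappa_B=0$, because $\nu$ is carried by vectors with sum $\sqrt M$. For $g=\sum_Bg_Bv_B$, \eqref{orth} and Lemma \ref{slice}(1) give $\int g\,dQ_M=0$ and
$$
\int v_B\,g\,dQ_M=g_B-(Tg)_B,\qquad\text{where }(Tg)_B=\binom{M-2}2^{-1}\sum_{B'\cap B=\emptyset}g_{B'}.
$$
The operator $T$ preserves the space of families $(g_B)$ with sum zero. On that space, the last sum equals minus the sum over the $2M-3$ pairs meeting $B$. So $T$ has norm at most $1/2$ there, for the maximum norm. Hence we can choose $g$ with $|g_B|\le2\varepsilon$ and $\int v_B\,g\,dQ_M=-\kappa_B$ for all $B$. Put
$$
\rho=\tfrac12-\varepsilon+g,\qquad\mu=\rho\,Q_M+\tfrac12Q'+\nu.
$$
Then $|\rho-\frac12|\le M^2\varepsilon\le M^{-3}$. Thus $\mu$ is a probability measure on the vectors with sum $\sqrt M$, and $\int v_B\,d\mu=0$ for every pair $B$.

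Let us check that $\mu$ is a pattern. If $|A|\le3$, expanding the products gives $\bar F_\mu(A)=1$. If $|A|\ge4$, Lemma \ref{slice}(1) and \eqref{absorb} give
$$
\bar F_\mu(A)\le(\tfrac12+M^{-3})(1-2M^{-2})+\tfrac12+M^{-3}\le1.
$$
The inequality $F^-\le F^+$ holds for $Q'$ and for $\nu$. It holds for $\rho\,Q_M$ by Lemma \ref{slice}(2), since $(\frac12+M^{-3})(1-M^{-1/2})\le\frac12-M^{-3}$. Let $V$ have law $\mu$.

\emph{Step 4. The crossing probability.} Fix $\eta$ and $I=\{a+1,\dots,a+q\}\in\mathcal H$ with $D/4\le a\le3D/4$. With probability at least $q/(z^2D)$, the index $J$ lies in a cell $j$ such that $a-q/z^2<j\le a$. Fix such a value of $J$ and let $v$ have law $P_{I,\eta}$.

By \eqref{profile}, $|s_j|\le2\sqrt{\ell/D}\le\sqrt\ell$. Hence $\xi v_J=\eta$ with probability at least $1/3$. The product of two distinct coordinates of cell $j$ has mean $(s_j^2-\ell)/(\ell^2-\ell)\le0$. So the sum of the coordinates of this cell lying after $J$ has second moment at most $\ell$, and its modulus exceeds $3\sqrt\ell$ with probability at most $1/9$.

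Take $m=(a+q)\ell$. There are at most $2q$ complete cells in $(J,m]$. By \eqref{profile}, with probability at least $\frac13-\frac19>\frac15$,
\begin{align*}
\xi v_J\sum_{i=J+1}^mv_i&\ge\sqrt\ell\Bigl(z_I\sqrt q-\frac{4q}{\sqrt D}-3\Bigr)\\
&\ge\sqrt{q\ell}\,\bigl(z-2D^{-1}-4R^{-2}-3R^{-3/2}\bigr)\ge\sqrt{q\ell}\,\Bigl(x+\frac2x\Bigr).
\end{align*}
On the other hand $m-J+1\le q\ell(1+2z^{-2})$, so $x\sqrt{m-J+1}\le\sqrt{q\ell}\,(x+1/x)$. As $\sqrt{q\ell}/x>R$, the event in \eqref{cross} then occurs. Since $\mu\ge\nu$, its probability is at least
$$
\delta e^{-z^2/2}\sum_{q=R^3}^{R^4}\frac D2\cdot\frac{z^4}{q^2}\cdot\frac q{z^2D}\cdot\frac15\ge\frac\delta{10}\,z^2e^{-z^2/2}\ln R.
$$
It remains to note that $x^2\le z^2\le x^2+7$.
\end{proof}

\section{Optimality of the integral tests}

From now on $u_k=1$, so that $U_n=n$. Both examples use the same scales. Let $p\in\{2,4\}$ and $\mathcal I_p(\phi)=\infty$. We may assume that $\phi\to\infty$, since a bounded $\phi$ can be replaced by one equal to $\sqrt{\ln\ln t}$ for large $t$. Changing $\phi$ on a bounded interval, we may also assume $\phi\ge4R_0$, and we enlarge the absolute constant $R_0$ when needed. Put $L_0=1$. For $k\ge1$, let $R_k$ be the power of $4$ with $R_k\le\phi(L_{k-1})<4R_k$, and let
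$$
M_k=R_k^{48},\qquad L_k=M_kL_{k-1},\qquad x_k=\min\{\phi(L_k),8R_k\}.
$$
Then $R_k\to\infty$ and $R_k\le x_k\le8R_k$. Let $\mathcal K$ be the set of $k\ge1$ with $\phi(L_k)\le2\phi(L_{k-1})$. For $k\in\mathcal K$ we have $x_k=\phi(L_k)$, and moreover
\begin{equation}\label{div}
\sum_{k\in\mathcal K}x_k^pe^{-x_k^2/2}\ln R_k=\infty.
\end{equation}
To see this, put $y_k=\phi(L_k)$. The part of $\mathcal I_p(\phi)$ over $[L_k,L_{k+1}]$ is at most $48\,y_k^pe^{-y_k^2/2}\ln y_k$, so these terms have infinite sum. The indices outside $\mathcal K$ contribute a finite amount, because $y_k$ at least doubles at each of them. For $k\in\mathcal K$, we have $\ln y_k\le2\ln R_k$.

\begin{Lemma}\label{bc}
Let $(\mathcal F_k)$ be a filtration, $E_k\in\mathcal F_k$ and $H_k\in\mathcal F_{k-1}$. Suppose that $P(H_k)\to1$ and $P(E_k\mid\mathcal F_{k-1})\ge q_k$, where the $q_k\ge0$ are constants with infinite sum. Then almost surely $E_k\cap H_k$ occurs infinitely often.
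\end{Lemma}

\begin{proof}
The ratio $\sum_{k\le n}q_k\mathbf 1_{H_k}/\sum_{k\le n}q_k$ tends to $1$ in $L^1$. Hence $\sum_kq_k\mathbf 1_{H_k}=\infty$ almost surely, and L\'evy's conditional Borel--Cantelli lemma applies.
\end{proof}

\begin{Theorem}\label{main}
If $\mathcal I_2(\phi)=\infty$, there is a strictly stationary, ergodic, triplewise independent, ND sequence $\{X_k,\ k\in\mathbb Z\}$ with $P\{X_k=1\}=P\{X_k=-1\}=1/2$, such that
$$
P\{S_n>\sqrt n\,\phi(n)\ \text{infinitely often}\}=1.
$$
\end{Theorem}

\begin{proof}
\emph{Construction.} We define increasing random intervals $\Lambda_k\subset\mathbb Z$, fair signs $\xi_k$ and patterns $W_k$ of length $L_k$. For each $k$ these three objects will be independent, $\Lambda_k$ will be uniform among the intervals of length $L_k$ containing $0$, and the restriction of $X$ to $\Lambda_k$ will be $\xi_kW_k$.

Start with $\Lambda_0=\{0\}$, $W_0=(1)$ and a fair sign $\xi_0$. At stage $k$, take the pair $(V,J)$ of Proposition \ref{core} for $R_k$ and $x_k$, independent of the earlier stages. Let $\Lambda_k$ consist of $M_k$ consecutive blocks of length $L_{k-1}$, the $J$-th being $\Lambda_{k-1}$. Let $W^J=W_{k-1}$, and let $W^b$, $b\ne J$, be new independent copies of $W_{k-1}$. Set
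$$
\xi_k=\xi_{k-1}V_J,\qquad W_k=(V_1W^1,\dots,V_{M_k}W^{M_k}).
$$
The $J$-th block of $\xi_kW_k$ is $\xi_{k-1}W_{k-1}$, so the definition of $X$ is consistent. The objects $\xi_k$, $V$, $J$, $\Lambda_{k-1}$, $W^1,\dots,W^{M_k}$ are independent, and $\xi_k$ is fair. Together with Lemma \ref{subst}, this completes the induction. Almost surely the $\Lambda_k$ exhaust $\mathbb Z$.

\emph{Dependence properties.} Given $\Lambda_k$, the restriction of $X$ to $\Lambda_k$ is a symmetric ND vector of signs, and it is uncorrelated by \eqref{orth}. Letting $k\to\infty$, we see that $X$ is ND and that the product of one, two or three distinct coordinates has mean zero. For signs, this is triplewise independence.

Let $|f|\le1$ depend on the coordinates in $[-r,r]$, let $\sigma$ be the shift, and put $A_k=L_k^{-1}\sum_{i\in\Lambda_k}f(\sigma^iX)$. The position of $0$ in $\Lambda_k$ is uniform and independent of $\xi_kW_k$. Therefore $\E f(X)$ and $\E f(\sigma X)$ both differ from $\E A_k$ by $O((r+1)/L_k)$. This proves stationarity.

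Given $\xi_k$ and $V$, the $M_k$ blocks of $\xi_kW_k$ are independent. The law of block $b$ depends only on $\xi_kV_b$, and the proportion of positive signs among the $\xi_kV_b$ is $(1+\xi_kM_k^{-1/2})/2$. Discard the positions within distance $r$ of the end of a block. It follows that the $L^2$-distance from $A_k$ to the constants is $O(M_k^{-1/2}+r/L_{k-1})$, which tends to zero. By Birkhoff's theorem, applied in both directions, $A_k$ converges almost surely to the conditional expectation of $f(X)$ given the invariant $\sigma$-field. This conditional expectation is thus constant, and $X$ is ergodic.

\emph{Crossings.} Let $\mathcal F_k$ be generated by the stages up to $k$, and let $N_k=\max\Lambda_k$, so that $0\le N_k<L_k$. By \eqref{orth}, $\E S_{N_k}^2\le L_k$. Hence
$$
H_k=\bigl\{S_{N_{k-1}}\ge-R_k\sqrt{L_{k-1}}\bigr\}\in\mathcal F_{k-1}
$$
has probability at least $1-R_k^{-2}$. For $k\in\mathcal K$, let $E_k$ be the event in \eqref{cross} at stage $k$, with $\xi=\xi_{k-1}$. For the other $k$, let $E_k$ be empty. By \eqref{cross}, \eqref{div} and Lemma \ref{bc}, almost surely $E_k\cap H_k$ occurs infinitely often.

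On $E_k\cap H_k$, take $m$ as in \eqref{cross} and put $n=N_{k-1}+(m-J)L_{k-1}$. Then $L_{k-1}\le n\le(m-J+1)L_{k-1}\le L_k$. The sum of $X$ over block $b$ is exactly $\xi_{k-1}V_JV_b\sqrt{L_{k-1}}$. Consequently
$$
S_n>x_k\sqrt{(m-J+1)L_{k-1}}\ge\sqrt n\,\phi(L_k)\ge\sqrt n\,\phi(n).
$$
\end{proof}

The class $(\mathcal{DS})$ only constrains sums over intervals. This leaves room for excursions with a cusp at the top, which can be packed more densely.

\begin{Theorem}\label{four}
If $\mathcal I_4(\phi)=\infty$, there is a sequence $\mathcal X$ with $\tau^2(S_m-S_n)\le m-n$ for all $0\le n<m$, such that almost surely $S_n>\sqrt n\,\phi(n)$ infinitely often.
\end{Theorem}

\begin{proof}
For $u\ge0$, let $\Gamma_1(u)=\min(u,1)$, $\Gamma_2(u)=(1-\sqrt{|u-1|})_+$ and $\Gamma=(\Gamma_1+\Gamma_2)/2$. Then $\Gamma(0)=0$ and $\Gamma(1)=1$. We first check that, for $0\le v<u$,
\begin{equation}\label{cusp}
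\frac{|\Gamma(u)-\Gamma(v)|}{\sqrt{u-v}}\le1-\frac1{20}\min\bigl(1,\sqrt{|u-1|}\bigr).
\end{equation}
Let $\rho_1,\rho_2$ be the corresponding ratios for $\Gamma_1,\Gamma_2$, and let $\epsilon=|u-1|$. Both ratios are at most $1$, and $\rho_1\le\min(\sqrt{u-v},u^{-1/2})$. If $\epsilon\ge1/4$ or $u-v\le1/2$, then $\rho_1\le\sqrt{4/5}<9/10$, which suffices. Otherwise $v<3/4$ and
$$
0\le\Gamma_2(u)-\Gamma_2(v)\le\sqrt{u-v+\epsilon}-\sqrt\epsilon\le\sqrt{u-v}-\tfrac12\sqrt\epsilon.
$$
Thus $\rho_2\le1-\sqrt\epsilon/3$, and \eqref{cusp} follows.

Fix $k$ and write $L=L_{k-1}$, $R=R_k$, $x=x_k$ and $z=x+3/x$. Let $\delta>0$ be a small absolute constant. Define a random path $Z$ as follows. For each integer $t\in[R^5L,R^6L]$, each of the two paths $Z_j=\pm z\sqrt t\,\Gamma(j/t)$ has probability $\delta z^4e^{-z^2/2}/(2t)$. With the remaining probability, $Z=0$.

For integers $0\le i<j$, the variable $\Delta=(Z_j-Z_i)/\sqrt{j-i}$ is symmetric, and \eqref{cusp} gives
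$$
\E\bigl(e^{\Delta^2/2}\mathbf 1_{\{\Delta\ne0\}}\bigr)\le\delta\sum_t\frac{z^4}t\exp\Bigl\{-\frac{z^2}{40}\min\bigl(1,\sqrt{|j/t-1|}\bigr)\Bigr\}.
$$
The terms with $|j/t-1|\ge1/2$ have sum at most $z^4(1+\ln R)e^{-z^2/60}\le C$. If there are other terms, they satisfy $2j/3<t<2j$, and then $j\ge R^5/2\ge z^4$. Their sum is at most
$$
\frac{3z^4}{2j}\sum_{r\in\mathbb Z}\exp\Bigl\{-\frac{z^2}{40}\sqrt{\frac{|r|}{2j}}\Bigr\}\le\frac{Cz^4}j\Bigl(1+\frac j{z^4}\Bigr)\le C.
$$
Choose $\delta$ so that the expectation is at most $1/3$. For $|\theta|\le1$, the bound $\cosh(\theta y)-1\le\theta^2e^{y^2/2}$ gives $\E e^{\theta\Delta}\le1+\theta^2/3$. For $|\theta|>1$, the bound $\cosh(\theta y)\le e^{(\theta^2+y^2)/2}$ gives $\E e^{\theta\Delta}\le1+e^{\theta^2/2}/3$. In both cases $\E e^{\theta\Delta}\le e^{\theta^2/2}$.

Take these paths independently for different $k$. Set $X_1=0$ and $X_{L+j}=Z_j-Z_{j-1}$ for $1\le j\le L_k-L$. Since $\tau^2$ is subadditive over independent summands, $\tau^2(S_m-S_n)\le m-n$ for all $n<m$.

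Let $H_k=\{S_L\ge-R\sqrt L\}$, which has probability at least $1-e^{-R^2/2}$. For $k\in\mathcal K$, let $E_k$ be the event that stage $k$ selects a path with the plus sign, and let $E_k$ be empty otherwise. For $k\in\mathcal K$, its probability is at least an absolute constant times $x^4e^{-x^2/2}\ln R$. By \eqref{div} and Lemma \ref{bc}, almost surely $E_k\cap H_k$ occurs infinitely often. On this event put $n=L+t\le L_k$. Since $3\sqrt t/x\ge\frac38R^{3/2}\sqrt L>9R\sqrt L$, we obtain
$$
S_n\ge z\sqrt t-R\sqrt L>x\sqrt t+8R\sqrt L\ge x\sqrt n\ge\sqrt n\,\phi(n).
$$
\end{proof}

We can now state the optimal form of \eqref{bm}.

\begin{Corollary}
Let $u_k=1$ and consider one of the classes $(\mathcal{CS})$, $(\mathcal{ND})$, $(\mathcal{DS})$, with exponent $p=1,2,4$ respectively. Every sequence of the class satisfies $|S_n|\le\sqrt n\,\phi(n)$ for all large $n$, almost surely, if and only if $\mathcal I_p(\phi)<\infty$. In particular, every sequence of the class satisfies
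$$
|S_n|\le\sqrt{n(2\ln\ln n+\beta\ln\ln\ln n)}\quad\text{for all large $n$, almost surely,}
$$
if and only if $\beta>3$, $\beta>4$, $\beta>6$ respectively.
\end{Corollary}

\begin{proof}
Sufficiency is Theorem \ref{upper}. Necessity follows from the theorem of Erd\H{o}s \cite{erdos} for $p=1$, from Theorem \ref{main} for $p=2$, and from Theorem \ref{four} for $p=4$. For the displayed boundary, the substitution $y=\ln\ln t$ shows that $\mathcal I_p(\phi)$ is finite exactly when $\int^\infty y^{(p-\beta)/2}dy$ is, that is, when $\beta>p+2$.
\end{proof}

\begin{remarks}
\begin{enumerate}
\item The sequences of Theorems \ref{main} and \ref{four} depend on $\phi$.
\item For $p=2$, the proof of Theorem \ref{upper} uses only \eqref{mgf}, for $\mathcal X$ and $-\mathcal X$. It therefore covers the weighted ND sums $\sum a_kX_k$ of \cite{bm} whenever $U_n\to\infty$. One takes $u_k\ge a_k^2\tau^2(X_k)$ for nonnegative weights and, by the Cauchy--Schwarz inequality, $u_k\ge2a_k^2\tau^2(X_k)$ for real weights. We have proved optimality only for equal weights.
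\end{enumerate}
\end{remarks}

\end{document}
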